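# Gradient-Type Methods for Problems with Polyak–Łojasiewicz Condition: Reaching the Exact Noise Floor Adaptively and without Function Values

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kuruzov, Stonyakin and Alkousa proposed a method for $L$-smooth functions with Polyak–Łojasiewicz constant $\mu$ that adapts to $L$ and to the gradient error level $\Delta$. It needs exact function values, and its guarantees deteriorate polynomially when the initial guesses are poor. We remove both restrictions and allow errors of size $\alpha\|\nabla f\|+\Delta$ with unknown $\alpha<1$. A deterministic clipped gradient method reduces the excess of the residual over the floor $\Delta^2/(2\mu(1-\alpha)^2)$ by a factor $\varepsilon$ in $O(K\ln(K/\varepsilon))$ gradient evaluations, where $K=L/(\mu(1-\alpha))$. We prove that the floor is exact, including its constant, and that this complexity is optimal for deterministic methods without function values. For additive errors, a two-stage version also has an optimal-order estimate of the distance from the starting point.

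## 1 Introduction

Large models in data analysis and control are usually fitted by gradient methods, often without any convexity. Polyak [10] showed that gradient descent still converges linearly under a gradient dominance inequality, now called the Polyak–Łojasiewicz condition (PL-condition). Examples are collected in [6]. Yue, Fang and Lin [17] proved that, with exact gradients, this rate is optimal up to a constant in the exponent.

In computations the gradient is often known only approximately. Gradient descent then converges to a noise floor, and its trajectory may drift far from the starting point [11]. A second difficulty is that its step-size depends on a Lipschitz constant that is rarely available. For exact gradients this can be handled by backtracking or by AdaGrad-type rules [16]. With noise, however, a failed trial step can be blamed either on the curvature or on the error.

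Kuruzov, Stonyakin and Alkousa [7] responded by increasing the estimates of both quantities together. Adaptivity to relative errors was studied in [12]. Recently, Vasin, Tyurin and Gasnikov [15] extended joint backtracking to errors with both a relative and an additive part. The methods of [7] and [15] require exact function values. In both, an underestimate of one parameter inflates the others, which worsens the rate and the final accuracy.

In this paper we show that none of these parameters has to be estimated. It is enough to keep a step-size that may be far too large and to clip the steps to a geometrically decreasing length. The resulting method has the same floor as gradient descent with known $L$. As $\varepsilon\to0$, its complexity estimate also has the same leading term as the classical one. We complement it with a distance estimate and with matching lower bounds.

Geometrically decreasing steps are an old tool of subgradient optimization (Shor, Goffin [4]). They appear as radii for smooth strongly convex problems in [13]. Under the PL-condition they appear as stochastic step-sizes in [8] and as clipping levels in [14]. Those results for smooth problems are tuned using $L$. Here the decreasing length replaces the knowledge of $L$ at no cost in accuracy.

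The paper has four further sections. Sect. 2 fixes the setting, and Sect. 3 recalls the known adaptive estimates. Sect. 4 presents the algorithms and their analysis. Sect. 5 contains the lower bounds.

## 2 Problem Statement and Basic Definitions

We minimize a differentiable function $f:\mathbb R^n\to\mathbb R$ with minimal value $f^*$. The norm is Euclidean. We write $F(x)=f(x)-f^*$ and assume $F_0=F(x_0)>0$.

**Definition 1.** The function $f$ is $L$-smooth if $\nabla f$ is $L$-Lipschitz. In this case
$$f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\tfrac L2\|y-x\|^2,\qquad \|\nabla f(x)\|^2\le 2LF(x).\tag{1}$$

**Definition 2.** The function $f$ satisfies the PL-condition with constant $\mu>0$ if
$$\|\nabla f(x)\|^2\ge 2\mu F(x)\qquad\forall x\in\mathbb R^n.\tag{2}$$

Both properties are assumed throughout, so $\mu\le L$. At a requested point $x$, a method receives a vector $g(x)$ with
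$$\|g(x)-\nabla f(x)\|\le\alpha\|\nabla f(x)\|+\Delta,\qquad 0\le\alpha<1,\quad\Delta\ge0.\tag{3}$$
The errors may be adversarial. The model of [7, 11] is the case $\alpha=0$. We use the notation
$$\beta=1-\alpha,\quad \kappa=\frac L\mu,\quad K=\frac\kappa\beta,\quad D=\frac\Delta\beta,\quad \Phi=\frac{D^2}{2\mu},\quad E_0=F_0-\Phi,$$
and call $\Phi$ the *floor*.

Put $a=\|\nabla f(x)\|$ and $g=g(x)$. The right-hand side of (3) equals $\alpha a+\beta D$, so
$$\beta(a-D)\le\|g\|\le2\max\{a,D\}.\tag{4}$$
By convexity of the square, $\|g-\nabla f(x)\|^2\le\alpha a^2+\beta D^2$. Hence $2\langle\nabla f(x),g\rangle\ge\beta(a^2-D^2)+\|g\|^2$. For every $h>0$, inequality (1) now gives
$$F(x-hg)\le F(x)-\frac{h\beta}2(a^2-D^2)+\frac{\ell^2}2\Big(L-\frac1h\Big),\qquad \ell=h\|g\|.\tag{5}$$

Taking $h=1/L$ and using (2), we recover the classical estimate for gradient descent with known $L$ (cf. [1, 11]):
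$$F(x_N)\le\Phi+(1-1/K)^NE_0.\tag{6}$$
This is the benchmark for an adaptive method.

## 3 Gradient Descent with Backtracking in the Step-Size and the Noise Level

The method of [7] receives $L_{\min}\ge\mu/4$ and $\Delta_{\min}>0$, and tests each step using exact values of $f$. Its guarantee is as follows.

**Theorem 1 ([7]).** *Let $\alpha=0$, $L_{\max}=L\max\{\Delta/\Delta_{\min},1\}$, $\Delta_{\max}=2\Delta\max\{L/L_{\min},1\}$, $\gamma=4L_{\max}/\mu$ and $\Lambda=\log\frac{\mu F_0}{4\Delta_{\max}^2}$. After at most $\lceil8L_{\max}\Lambda/\mu\rceil$ iterations, the output $\widehat x$ satisfies*
$$F(\widehat x)\le\frac{5\Delta_{\max}^2}\mu,\qquad \|\widehat x-x_0\|\le\frac{8\Delta_{\max}\Lambda}\mu\sqrt{\frac{\gamma^2}2+\frac{2\gamma L_{\max}}\mu}+\frac{16\sqrt{\gamma L_{\max}F_0}}\mu.$$

Thus the accuracy bound is at least $40(L/L_{\min})^2\Phi$, and the number of iterations carries the factor $\Delta/\Delta_{\min}$.

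For the full model (3), the method of [15] starts from guesses $L_0,\alpha_0,\Delta_0$. Let $M_*$ be the least power of two that is at least $\max\{1,L/L_0,\Delta/\Delta_0,(1-\alpha_0)/\beta\}$. Theorem 2.2 of [15] states that
$$F(x_N)\le\Big(1-\frac{(1-\alpha_0)^2\beta^2\mu}{512M_*^3L_0}\Big)^NF_0+\frac{256M_*^5\Delta_0^2}{(1-\alpha_0)^2\beta^2\mu}.$$
For any guesses, this replaces $K$ in (6) by at least $512K/\beta^3$, and $\Phi$ by at least $512M_*\Phi/\beta^2$.

## 4 Gradient Descent with Full Adaptivity and without Function Values

Below, $L_0$ is a guess with $0<L_0\le L$. If a guess exceeds the smoothness constant, the results apply with $L$ increased to $L_0$. The sharpest statements also use $L_0\ge\beta\mu$. Under the assumption of Theorem 1, this holds for $L_0=4L_{\min}$.

### 4.1 Accuracy and Number of Iterations

> **Algorithm 1.** Gradient descent with a decreasing clipping length.
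>
> **Require:** $x_0$, $L_0>0$, $s_0>0$, $q\in(0,1)$, $N$.
>
> 1. For $k=0,\dots,N-1$, set $s_k=s_0q^{k/2}$ and
> $$h_k=\min\Big\{\frac1{L_0},\frac{s_k}{\|g(x_k)\|}\Big\},\qquad x_{k+1}=x_k-h_kg(x_k),$$
> with $h_k=1/L_0$ if $g(x_k)=0$.
> 2. **Return** $x_N$.

The values $f(x_k)$ need not decrease. We show that they stay below a decreasing envelope.

If $L_0\ge\beta\mu$, put $\zeta=0$. Otherwise assume $K>2$ and put $\zeta=1/(\beta K(K-2))$. Define
$$e_k=F(x_k)-(1+\zeta)\Phi,\qquad V_k=\frac{L^2s_k^2}{2\beta\mu}=\frac{KLs_k^2}2.$$
We claim that
$$e_k\le V_k\quad\Longrightarrow\quad e_{k+1}\le V_k-\frac{Ls_k^2}2=\Big(1-\frac1K\Big)V_k.\tag{7}$$
Write $h=h_k$, $s=s_k$, $a=\|\nabla f(x_k)\|$ and $\ell=h\|g(x_k)\|\le s$. By (2), $a^2-D^2\ge2\mu e_k$. There are three cases, and only the first can occur when $L_0\ge\beta\mu$.

*Case 1: $h\beta\mu\le1$.* If $\ell<s$, then $h=1/L_0$ and $L-1/h\ge0$. So we may always replace $\ell$ by $s$ in (5). This gives
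$$e_{k+1}\le(1-h\beta\mu)V_k+\frac{s^2}2\Big(L-\frac1h\Big)=V_k+\frac{s^2}2\Big(L-\frac1h-hL^2\Big).$$
Since $1/h+hL^2\ge2L$, we obtain (7).

*Case 2: $h\beta\mu>1$ and $a\ge D$.* Here $\frac{h\beta}2(a^2-D^2)\ge\frac{a^2-D^2}{2\mu}\ge e_k$. By (5), $e_{k+1}\le Ls^2/2\le(K-1)Ls^2/2$, which is (7).

*Case 3: $h\beta\mu>1$ and $a<D$.* Now $F(x_k)\le\Phi$ by (2), and (1) gives $F(x_{k+1})\le\Phi+Ds+Ls^2/2$. Moreover,
$$Ds\le\zeta\Phi+\frac{\mu s^2}{2\zeta}=\zeta\Phi+\frac{(K-2)Ls^2}2.$$
This proves (7) in the last case.

Since $V_{k+1}=qV_k$, induction yields the following statement.

**Lemma 1.** *Let $L_0\le L$, $q\ge1-1/K$ and $F_0\le\Phi+V_0$, and let $\zeta$ be as above. Then $F(x_k)\le(1+\zeta)\Phi+q^kV_0$ for all $k$.*

Both conditions on $s_0$ and $q$ are one-sided, so they can be met without knowing the parameters. Given a budget $N$ and a tolerance $\varepsilon\in(0,1)$, put $G_0=\|g(x_0)\|$ and
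$$s_0=\frac{\sqrt{6N}\,G_0}{L_0},\qquad q=e^{-1/B},\qquad B=\frac N{\ln(48N^4/\varepsilon)}.\tag{8}$$

Suppose that $B\ge K$ and $F_0\ge2\Phi$. In the analysis we may increase $L$ to $B\beta\mu$. Then $1/\beta\le K=B\le N$ and $q\ge1-1/K$.

Let $U=\sqrt{2\mu F_0}\ge\sqrt2D$. Then $U+D\le6(U-D)$, while (2) and (4) give $G_0\ge\beta(U-D)>0$. Hence
$$E_0=\frac{U^2-D^2}{2\mu}\le\frac{3G_0^2}{\beta^2\mu}\le\frac{3NG_0^2}{\beta\mu}\Big(\frac L{L_0}\Big)^2=V_0,$$
and Lemma 1 applies.

In the other direction, (1) and (4) give $G_0^2\le8LF_0\le16LE_0$. Since $L=K\beta\mu$, we get
$$q^NV_0\le\frac\varepsilon{48N^4}\cdot48NK^3\Big(\frac{\beta\mu}{L_0}\Big)^2E_0\le\varepsilon\Big(\frac{\beta\mu}{L_0}\Big)^2E_0.$$
Finally, $\zeta\le1/(B-2)\le3/B$ when $B\ge3$. We have proved the main result.

**Theorem 2.** *Let $L_0\le L$ and $F_0\ge2\Phi$. Run Algorithm 1 with the parameters (8), and suppose that*
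$$N\ge\frac L{(1-\alpha)\mu}\ln\frac{48N^4}\varepsilon.\tag{9}$$

*(a) If $L_0\ge(1-\alpha)\mu$, then*
$$f(x_N)-f^*\le\frac{\Delta^2}{2\mu(1-\alpha)^2}+\varepsilon E_0.$$

*(b) If $L_0<(1-\alpha)\mu$ and $B\ge3$, then $f(x_N)-f^*\le(1+3/B)\Phi+\varepsilon(\beta\mu/L_0)^2E_0$.*

*The method evaluates $N$ inexact gradients and no function values.*

**Remark 1.** The least $N$ satisfying (9) is $O(K\ln(2K/\varepsilon))$. For fixed $K$ and $\varepsilon\to0$ it is $(1+o(1))K\ln(1/\varepsilon)$, which is the usual count obtained from (6). The assumption $F_0\ge2\Phi$ is implicit in Theorem 1, where $\Lambda>0$ requires $F_0>32\Phi$.

**Remark 2.** The only inputs are $x_0,L_0,\varepsilon$ and $N$. To dispense with $N$, run the method from $x_0$ with budgets $2,4,8,\dots$ and keep the last completed run. The ratio $B$ increases with $N\ge2$. So the guarantee holds at all times beyond four times the least admissible budget.

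### 4.2 Distance from the Starting Point

The length $s_0$ in (8) is deliberately large, so Algorithm 1 alone may move far from $x_0$. For additive errors we prevent this by a first stage in which the step-size grows from a very small value.

> **Algorithm 2.** Two-stage gradient descent for unknown $L$ and $\Delta$.
>
> **Require:** $x_0$, $L_0>0$, $\Delta_{\min}>0$, $\eta\in(0,1]$, $N$.
>
> 1. Set $z=x_0$, $h=1/(NL_0)$ and
> $$n_1=\Big\lceil\log_2\Big(N\max\Big\{1,\frac{\|g(x_0)\|}{\Delta_{\min}}\Big\}\Big)\Big\rceil,\quad n_2=\Big\lceil\ln\frac{96N^2}{\eta^2}\Big\rceil,\quad B=\Big\lfloor\frac N{n_1+n_2}\Big\rfloor.$$
> Throughout, $G=\|g(z)\|$. If $G=0$ at any time, return $z$.
> 2. Repeat the following block $n_1$ times. Starting from $x=z$, make at most $B$ steps
> $$x:=x-\frac{hG}2\,\frac{g(x)}{\|g(x)\|}.$$
> As soon as $\|g(x)\|\le G/2$, set $z:=x$ and end the block (*success*). If this does not happen, keep $z$ and set $h:=\min\{2h,1/L_0\}$ (*failure*).
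> 3. Make $n_2B$ steps of Algorithm 1 from $z$ with $s_0=\sqrt{3/\eta}\,G/L_0$ and $q=1-1/B$. **Return** its output $\widehat x$.

Assume that $\alpha=0$, $\Delta\ge\Delta_{\min}$, $\mu\le L_0\le L$ and $B\ge64\kappa$. Call a block *regular* if it starts with $G\ge4\Delta$. Since $G$ never increases, the regular blocks come first.

Consider a regular block with $h\le1/(2L)$. Each step starts at a point $x$ with $\|g(x)\|>G/2\ge2\Delta$, and has length $\ell=hG/2\le\|g(x)\|/(2L)$. By (1), the next point $x^+$ satisfies
$$F(x)-F(x^+)\ge\ell\big(\|g(x)\|-\Delta\big)-\frac{L\ell^2}2\ge\frac{\ell\|g(x)\|}4\ge\frac{hG^2}{16}.\tag{10}$$
Also $F(z)\le(G+\Delta)^2/(2\mu)\le G^2/\mu$. Therefore the block can fail only if $h\le16/(\mu B)\le1/(4L)$.

Initially $h\le1/(2L)$, because $N\ge64\kappa\ge64L/L_0$. By induction, $h\le1/(2L)$ in every regular block, and at most $\log_2N$ regular blocks fail. If all $n_1$ blocks are regular, the successful ones bring $G$ down to at most $\Delta_{\min}$. In either case, $G<4\Delta$ after Step 2.

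Next we bound the displacement in Step 2 using the standard potential $\sqrt F$ (see, e.g., [5]). At the start of each step of a regular block, $\|g(x)\|\ge\frac23\|\nabla f(x)\|\ge\frac23\sqrt{2\mu F(x)}$. So (10) gives
$$\ell\le\frac{6\,(F(x)-F(x^+))}{\sqrt{2\mu F(x)}}\le\frac{12}{\sqrt{2\mu}}\Big(\sqrt{F(x)}-\sqrt{F(x^+)}\Big).$$
The successful regular blocks form one path from $x_0$, and its length is therefore at most $9\sqrt{F_0/\mu}$. Each later successful block moves $z$ by at most $BG/(2L_0)$ and at least halves $G$. Together these blocks contribute at most $4\Delta B/L_0$.

At the start of Step 3,
$$2\mu F(z)\le(G+\Delta)^2\le(1+\eta/2)\Delta^2+3G^2/\eta\le(1+\eta/2)\Delta^2+L^2s_0^2.$$
Hence Lemma 1 applies with $\zeta=0$ and the larger, still valid, error level $\sqrt{1+\eta/2}\,\Delta$. Using $L/L_0\le N$ and $G<4\Delta$, we obtain
$$F(\widehat x)\le\Big(1+\frac\eta2\Big)\Phi+e^{-n_2}\,\frac{48N^2}\eta\,\Phi\le(1+\eta)\Phi.$$
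The total length of Step 3 is at most $s_0/(1-\sqrt q)\le2Bs_0\le14\Delta B/(\sqrt\eta L_0)$. Collecting these estimates gives the following result.

**Theorem 3.** *Let $\alpha=0$, $\Delta\ge\Delta_{\min}$ and $\mu\le L_0\le L$. Suppose that $N$ is large enough that $B\ge64L/\mu$. Then Algorithm 2 uses at most $N+1$ inexact gradients and no function values, and*
$$f(\widehat x)-f^*\le(1+\eta)\frac{\Delta^2}{2\mu},\qquad \|\widehat x-x_0\|\le9\sqrt{\frac{F_0}\mu}+\frac{18\,\Delta B}{\sqrt\eta\,L_0}.$$
*The least admissible budget is*
$$N=O\Big(\frac L\mu\ln\Big(\frac{2L}{\mu\eta}\max\Big\{1,\frac{\|g(x_0)\|}{\Delta_{\min}}\Big\}\Big)\Big).$$

**Remark 3.** Take $\eta=1$ and the least admissible $N$, so that $B\le65\kappa$. Compared with Theorem 1:

- the accuracy improves from at least $20(L/L_{\min})^2\Delta^2/\mu$ to $\Delta^2/\mu$;
- the factor $\Delta/\Delta_{\min}$ in the number of iterations moves under the logarithm;
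- the distance becomes $O\big(\sqrt{F_0/\mu}+\frac L{L_0}\frac\Delta\mu\big)$, whereas the bound of Theorem 1 is at least of order $\kappa\sqrt{F_0/\mu}+\kappa\Lambda\frac L{L_{\min}}\frac\Delta\mu$.

In exchange, the logarithm in the number of iterations contains an additional factor $\kappa$. Theorem 5 shows that a deterministic method cannot avoid this without function values.

**Remark 4.** For fixed $\eta$, both terms of the distance estimate have the optimal order. For the first, take $f(x)=\frac\mu2\|x-x_*\|^2$ with $F_0$ large compared to $\Delta^2/\mu$.

For the second, let $L=L_0$, $\Delta\ge3\Delta_{\min}$, $\mu'=64L_0/B\le\mu$ and $R=\Delta/\mu'$. On $\mathbb R^2$, with $x_0=0$, consider
$$f(a,b)=\tfrac\mu2(a-r)^2+\tfrac\mu2\operatorname{dist}^2(b,[0,2R]),\qquad g=\nabla f+\big(0,\ \mu'\,\Pi_{[-R,R]}(b-R)\big),$$
where $\Pi$ denotes projection. The error is at most $\Delta$. But $g$ is also the exact gradient of an $L_0$-smooth, $\mu'$-strongly convex function with minimizer $(r,R)$.

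Take any method without function values that has the accuracy guarantee of Theorem 3. Applied to the second function with error level $\Delta_{\min}$, the guarantee forces $|b-R|\le\sqrt2\Delta_{\min}/\mu'\le R/2$ at the output. So on $f$ the method moves by at least $R/2=\Delta B/(128L_0)$.

## 5 Lower Bounds

In this section $x_0=0$, the methods are arbitrary deterministic ones, and the dimension may depend on the problem parameters and on $N$.

### 5.1 The Floor and the Rate

Here the method may know all parameters and evaluate $f$ exactly. We start from a chain function with geometric weights, as in [17], and product couplings, as in [2]. The additional step is to spread each link over about $1/\beta$ coordinates, which the relative error allows the oracle to reveal one at a time.

**A chain.** Let $T=\kappa/1200\ge1$ and $b_i=e^{-i/(2T)}$. Let $S(t)$ equal $1$ for $t\le0$, $\cos^2(\pi t/2)$ on $[0,1]$, and $0$ for $t\ge1$. Define $w$ by $w(0)=0$ and $w'(t)=\min\{t,3|t-1|\}$. Then $0\le w(t)\le t^2/2$ and $w(1)=3/8$.

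For $y\in\mathbb R^M$, put $t_0=0$, $t_i=1-y_i/b_i$ and
$$\varphi(y)=\sum_{i=1}^Mb_i^2\big[w(t_i)+1-S(2t_{i-1}-1)\,S(t_i/2)\big].$$
This function is nonnegative and vanishes when all $t_i=0$. Its partial derivatives satisfy
$$-\frac{\partial_i\varphi}{b_i}=w'(t_i)+\tfrac12S(2t_{i-1}-1)\,|S'(t_i/2)|+2e^{-1/T}|S'(2t_i-1)|\,S(t_{i+1}/2),\tag{11}$$
where the last term is absent for $i=M$.

The gradient is locally Lipschitz. Almost everywhere the Hessian is tridiagonal, with absolute row sums at most $3+\pi^2/8+2\pi^2+\pi^2/2<30$. Thus $\varphi$ is $30$-smooth.

The last two terms of (11) are nonnegative and vanish for $t_i\le0$. Hence $|\partial_i\varphi|\ge b_i|t_i|$ whenever $t_i\notin(1/2,3/2)$. Let $j$ be the first index with $t_j>1/2$. Then $S(2t_{j-1}-1)=1$, and (11) gives $|\partial_j\varphi|\ge b_j/2$.

For $i<j$, or for all $i$ if there is no such $j$, the $i$-th summand of $\varphi$ is at most $\frac32b_i^2t_i^2\le\frac32(\partial_i\varphi)^2$. For $i\ge j$ it is at most $\frac{17}8b_i^2+\frac12(\partial_i\varphi)^2$. Since $\sum_{i\ge j}b_i^2\le2Tb_j^2$, we obtain $\varphi\le20T\|\nabla\varphi\|^2$. So $\varphi$ has PL constant $1/(40T)=30/\kappa$.

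Suppose that $y$ is supported on the first $i\ge0$ coordinates. By (11), $\partial_l\varphi(y)=0$ for $l\ge i+2$. For $i\ge1$, applying this fact to $y$ with $y_i$ replaced by $0$ and using smoothness gives
$$|\partial_{i+1}\varphi(y)|\le30|y_i|.\tag{12}$$
A summand with $t_l=1$ lies between $\frac78b_l^2$ and $\frac{11}8b_l^2$. Therefore, if $M\ge i+2T$,
$$\varphi(y)\ge\tfrac7{11}(1-e^{-2})e^{-i/T}\varphi(0)\ge\tfrac12e^{-i/T}\varphi(0).\tag{13}$$

**Spreading the links.** Suppose first that $\beta\le1/8$, and let $m=\lfloor1/(8\beta)\rfloor$. Split $\xi\in\mathbb R^{2mM}$ into blocks $\xi^1,\dots,\xi^M\in\mathbb R^{2m}$. Put $u=(1,\dots,1)/\sqrt{2m}$, $y_i=\langle u,\xi^i\rangle$ and
$$\psi(\xi)=\varphi(y)+15\sum_{i=1}^M\|\xi^i-y_iu\|^2.$$
The two parts act on orthogonal subspaces, so $\psi$ has the same smoothness and PL constants as $\varphi$. The $i$-th block of its gradient is the orthogonal sum
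$$\nabla_i\psi=\partial_i\varphi(y)\,u+30(\xi^i-y_iu).$$

Set $W_0=\{0\}$. For $k=(i-1)m+r$ with $1\le r\le m$, let $W_k$ be spanned by the first $i-1$ blocks and the first $r$ coordinates of block $i$. Let $P_k$ be the orthogonal projection onto $W_k$. We claim that
$$\|\nabla\psi(\xi)-P_{k+1}\nabla\psi(\xi)\|\le\alpha\|\nabla\psi(\xi)\|\qquad\text{for }\xi\in W_k.\tag{14}$$

If $k=im$ with $i\ge0$, the gradient is supported on blocks $1,\dots,i+1$ and has equal coordinates in block $i+1$. The space $W_{k+1}$ contains the first $i$ blocks and one of those coordinates. Thus $\|\nabla\psi\|^2\le2m\|P_{k+1}\nabla\psi\|^2$.

If $1\le r<m$, the coordinates of $\nabla_i\psi$ with indices above $r$ are equal, and $W_{k+1}$ contains one of them. Hence $\sum_{l\le i}\|\nabla_l\psi\|^2\le2m\|P_{k+1}\nabla\psi\|^2$. At most half of the coordinates of $\xi^i$ are nonzero, so $y_i^2\le\|\xi^i\|^2/2$. Equivalently, $|y_i|\le\|\xi^i-y_iu\|$. By (12),
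$$\|\nabla_{i+1}\psi\|=|\partial_{i+1}\varphi|\le30\|\xi^i-y_iu\|\le\|\nabla_i\psi\|,$$
and all later blocks vanish.

In both cases $\|P_{k+1}\nabla\psi\|^2\ge\|\nabla\psi\|^2/(4m)\ge(1-\alpha^2)\|\nabla\psi\|^2$. This proves (14).

If $\beta>1/8$, take $\psi=\varphi$ and $m=1$, and let $W_k$ be the span of the first $k$ coordinates. Then the left-hand side of (14) is zero. For every $\beta$ we have $m\ge1/(16\beta)$.

**The oracle.** Take $M\ge N+2T$. Replace $\psi$ by $\frac L{30}\lambda^2\psi(\cdot/\lambda)$, with $\lambda$ chosen so that $\psi(0)=E_0$. Define
$$f(x)=\psi(\xi)+\frac\mu2\Big(\tau-\frac D\mu\Big)^2,\qquad(\xi,\tau)=Q^\top x,$$
where $Q$ has orthonormal columns and $N+1$ more rows than columns. This function is $L$-smooth, has PL constant $\mu$, and satisfies $F_0=\Phi+E_0$.

We choose $Q$ by the usual resisting-oracle procedure [2, 9]. After the $k$-th query, choose the columns for the coordinates added in passing from $W_{k-1}$ to $W_k$. Take them orthogonal to all queries and columns so far. At the end, choose the remaining columns orthogonal also to the output.

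The $k$-th query then has $\tau=0$ and $\xi\in W_{k-1}$. The oracle returns the exact value of $f$ and the vector $g=Q(P_k\nabla\psi(\xi),0)$. Both depend only on columns already chosen. A repeated query receives its earlier answer. With $A=\|\nabla\psi(\xi)\|$, inequality (14) gives
$$\|g-\nabla f\|\le\|(\alpha A,D)\|\le\alpha\|(A,D)\|+\beta D=\alpha\|\nabla f\|+\Delta.$$
So the answers satisfy (3).

The output has $\tau=0$ and $\xi\in W_N$. Hence it involves at most $\lceil N/m\rceil\le16\beta N+1$ links, and (13) gives the following result.

**Theorem 4.** *Let $\kappa\ge1200$, $\alpha\in[0,1)$, $\Delta\ge0$ and $E_0>0$. Consider any deterministic method that makes $N$ queries to $(f,g)$ and may know $L,\mu,\alpha,\Delta$. There is a problem satisfying (1)–(3), with $F_0=\Phi+E_0$, on which its output obeys*
$$f(\widehat x)-f^*\ge\frac{\Delta^2}{2\mu(1-\alpha)^2}+\frac{E_0}6\exp\Big(-19200\,\frac{(1-\alpha)\mu}L\,N\Big).$$

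### 5.2 The Additional Logarithm

Now the method has no function values. It may know $\kappa$ and $\alpha$, but about the scale it knows only that $\beta\mu\le L_0\le L$. We take $\Delta=0$.

Following Chewi, Bubeck and Salim [3], we return the same vector at every query and let the function oscillate in the long gaps between queries. A second, hidden coordinate will provide the PL-condition.

Let $\theta=\sqrt{1-\alpha^2}$, so that $\beta\le\theta^2\le2\beta$. Fix a unit vector $e\in\mathbb R^{N+3}$ and answer all $N$ queries with $\theta e$. Choose a unit vector $v$ orthogonal to $e$, the queries and the output. Write $a=\langle e,x\rangle$ and $t=\langle v,x\rangle$.

Call the $a$-coordinates of $x_0$, the queries and the output *nodes*. There are at most $N+1$ gaps between consecutive nodes, and we denote their lengths by $\delta_i$. For a scale $s>0$, put $\sigma=\theta s$. Call a gap *short* if $\delta_i<2\pi\sigma$, and set
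$$d=d(s)=s+\theta\sum_{\text{short}}\delta_i.$$

Define a function $c(a)$ as follows:

- on a short gap, $c=1$;
- on any other gap, with left end $a_i$, $c(a)=\cos((a-a_i)/\sigma_i)$, where $\sigma_i\in[\sigma,2\sigma)$ makes the gap a whole number of periods;
- on each outer half-line, $c$ is the cosine of period $2\pi\sigma$ that equals $1$ at the extreme node.

Then $c$ is continuously differentiable and equals $1$ at the nodes. Also $|c'|\le1/\sigma$, and $c'$ is $\sigma^{-2}$-Lipschitz. Let $p$ be the primitive of $\theta c$ that vanishes at the leftmost node. We have $0\le p\le d$ at the nodes and $|p|\le3d$ everywhere.

Let $\chi(t)=\cos^2(t/(32d))$ for $|t|\le16\pi d$, and $\chi(t)=0$ otherwise. Put
$$A(a,t)=p(a)-\frac{\beta s}2\,(1+c(a))\sin\frac ts,\qquad H(a,t)=t+\chi(t)A(a,t).$$
At every node, with $t=0$, we have $H\in[0,d]$ and $\nabla H=(\theta,\alpha)$.

Differentiating and using $\beta\le\theta^2$, we find, almost everywhere,
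$$|A|\le4d,\quad|A_a-\theta c|\le\frac\theta2,\quad|A_t|\le\frac{\beta(1+c)}2,\quad|A_{aa}|\le\frac3{2s},\quad|A_{at}|\le\frac1{2s},\quad|A_{tt}|\le\frac1s.$$
Also $|\chi'|\le1/(32d)$ and $|\chi''|\le1/(512d^2)$. Since $d\ge s$, these bounds give $\|\nabla H\|^2\le7$ and $\|\nabla^2H\|\le3/s$.

They also give $\frac\beta\theta A_a+2A_t\ge\beta(c-\frac12)-\beta(1+c)\ge-\frac32$. Consequently,
$$\frac\beta\theta H_a+2H_t\ge2-\frac32-2\cdot\frac{4d}{32d}=\frac14.$$
Since $\beta/\theta\le1$, it follows that $\|\nabla H\|^2\ge1/80$ everywhere.

Define $\rho$ by
$$\rho(-4d)=0,\qquad\rho'(r)=1+\frac{r-\Pi_{[0,d]}(r)}{4d},$$
and let $f=\rho\circ H$. We have $\rho(r)=2d+r$ on $[0,d]$, and $0\le\rho\le3d(\rho')^2$ everywhere. As $H$ takes all real values, $f^*=0$. Thus $f\le240d\|\nabla f\|^2$, and $f$ has PL constant $1/(480d)$.

Wherever $\nabla^2H\ne0$, we have $|H|\le55d$ and hence $|\rho'(H)|\le15$. Therefore $\|\nabla^2f\|\le7/(4d)+45/s$ almost everywhere. Since $\nabla f$ is locally Lipschitz, $f$ is $(50/s)$-smooth.

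At the queries, $\nabla f=\theta e+\alpha v$ is a unit vector, so the answer $\theta e$ satisfies (3). Moreover, $F(\widehat x)\ge2d\ge\frac23F_0$.

It remains to choose the scale. Let $J=\lfloor\log_2K\rfloor+1$ and $s_j=50/(2^jL_0)$ for $0\le j<J$. Summing a geometric series for each gap, we get
$$\sum_{j<J}\Big(\frac{d(s_j)}{s_j}-1\Big)=\theta\sum_i\ \sum_{j<J:\ \delta_i<2\pi\theta s_j}\frac{\delta_i}{s_j}\le4\pi\theta^2(N+1)\le8\pi\beta(N+1).$$
If $\kappa\ge48000$ and $N+1\le10^{-6}K\ln K$, then some $j$ satisfies $24000\,d(s_j)/s_j\le\kappa$. For this $j$, the function is $L$-smooth with $L=2^jL_0$ and satisfies (2) with $\mu=L/\kappa$. Also $\beta\mu=L/K\le L_0\le L$. This proves the next theorem.

**Theorem 5.** *Let $\kappa\ge48000$, $\alpha\in[0,1)$ and $N+1\le10^{-6}K\ln K$. For every deterministic method that makes $N$ queries to $g$ only, there is a problem with $L/\mu=\kappa$, $\Delta=0$ and $\beta\mu\le L_0\le L$ on which $F(\widehat x)\ge\frac23F_0$.*

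For $\varepsilon\le1/36$, Theorem 4 with $L=L_0$ and $E_0\ge\Phi$ forces $N\ge K\ln(1/\varepsilon)/38400$. Theorem 5 forces $N+1>10^{-6}K\ln K$. Together with Theorem 2(a), these bounds determine the complexity.

**Corollary 1.** *Fix $L_0>0$, $\kappa\ge48000$, $\alpha\in[0,1)$ and $\varepsilon\le1/36$. Consider all problems with $L/\mu=\kappa$, $\beta\mu\le L_0\le L$, $\Delta\ge0$ and $F_0\ge2\Phi$. The number of queries that a deterministic method without function values needs to guarantee $F(\widehat x)\le\Phi+\varepsilon E_0$ is*
$$\Theta\Big(\frac\kappa{1-\alpha}\ln\frac\kappa{(1-\alpha)\varepsilon}\Big),$$
*with absolute constants. Algorithm 1 attains it without knowing $L,\mu,\alpha,\Delta$ or $f^*$.*

## Conclusion

Under the PL-condition, adaptivity to the smoothness constant and to both error levels requires neither function values nor a higher noise floor. A decreasing clipping length gives the exact floor with the optimal number of gradient evaluations. For additive errors, a preliminary stage also gives the optimal order of the distance from the starting point.

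The methods take a tolerance as input and do not certify their own accuracy. The distance estimate is proved only for additive errors. The lower bounds concern deterministic methods in high dimension, with $L/\mu$ above an absolute constant.
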